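\documentclass[reprint,aps]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bK}{\bm{K}}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}

\title{A short proof that edge swaps randomise directed networks without bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roberts and Coolen showed that square and triangle swaps, accepted with suitable probabilities, sample directed graphs with fixed in- and out-degrees from any prescribed positive measure. We give a short and self-contained proof. The main step is ergodicity, which is usually obtained from a decomposition into alternating cycles or from a reduction to a canonical graph. Here it follows from one inequality between two rows of the difference of two adjacency matrices: either a square swap brings the graphs closer, or the inequality is tight and exposes a triangle that does. Working with pairs of rows also reduces the count of available square swaps to the trace of a single squared matrix.
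\end{abstract}

\maketitle

\section{Introduction}

\noindent
A feature of an observed network is usually judged against random networks with the same degrees. These are often produced by repeated local rewiring, and the comparison is then sound only if the rewiring can reach every admissible graph and gives each its intended weight.

For directed graphs without self-interactions, Roberts and Coolen \cite{RC} constructed a process with both properties. Their result has three ingredients. Ergodicity of the moves is quoted from Rao, Jana and Bandyopadhyay \cite{Rao}. The acceptance probabilities come from \cite{Coolen}, and are of the type introduced by Barker and Hastings \cite{Barker,Hastings}. They involve the number of moves available on a graph, its `mobility', which \cite{RC} evaluates by expanding a sum over quadruples of nodes.

The difficulty lies in ergodicity, for which two kinds of proof are in use. The first transforms both graphs into a canonical one, in the manner of Havel and Hakimi \cite{KW,EMT}. It requires an ordering of the nodes by degree and an additional three-link move, which must then be eliminated. The second studies the alternating cycles formed by the links on which the graphs disagree \cite{BM,EKM,EKMS}. The shortest version known to us is that of \cite{EKMS}. One decomposes the disagreement into elementary alternating circuits, splits these by induction on their length, and finally identifies the circuits that cannot be split with the permitted moves.

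In this paper we prove the result of \cite{RC} without canonical graphs or cycle decompositions. We use the distance reduction strategy of Takemura and Aoki \cite{TA}, in which a move may be applied to either of two graphs, and an observation of Hara and Takemura \cite{HT} on $2\times2$ blocks in which the graphs disagree at least three times. What we add is that the sum along two rows locates such a block directly, and that when it fails to do so it forces a triangle. We then establish convergence and calculate the mobilities. The whole proof is in section \ref{sec:proof}, and it relies on none of the cited results. The later sections contain checks and consequences.

\section{A direct analysis of the degree-preserving randomisation process}
\label{sec:proof}

\subsection{Moves, acceptance probabilities and statement of the result}

\noindent
A directed graph on $N$ nodes is a matrix $\bc\in\{0,1\}^{N\times N}$ with zero diagonal, where $c_{ij}=1$ denotes a link from $j$ to $i$. Its transpose is $\bc^\dag$. We fix the degrees $k_i^{\rm in}=\sum_j c_{ij}$ and $k_j^{\rm out}=\sum_i c_{ij}$, and write $\Omega$ for the set of graphs that have them. Each such graph has $L=N\bra k\ket=\sum_i k_i^{\rm in}$ links. We assume $|\Omega|\geq2$, since otherwise there is nothing to randomise.

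There are two types of move. A {\em square swap} acts on four distinct nodes with
\begin{equation}
c_{ij}=c_{k\ell}=1,\qquad c_{kj}=c_{i\ell}=0,
\label{eq:square}
\end{equation}
and a {\em triangle swap} acts on three distinct nodes with
\begin{equation}
c_{ij}=c_{jk}=c_{ki}=1,\qquad c_{ji}=c_{kj}=c_{ik}=0.
\label{eq:triangle}
\end{equation}
In both cases the listed entries are flipped, $0\leftrightarrow1$, and we identify a move with the set of entries that it flips. Every move preserves the degrees and is undone by a move of the same type. Graphs that are one move apart are called neighbours. The mobility $n(\bc)=n_\square(\bc)+n_\triangle(\bc)$ is the number of neighbours of $\bc$, split according to the type of move.

Let $H$ be any real function on $\Omega$. From its current state $\bc'$ the process of \cite{RC} draws a neighbour $\bc$ uniformly at random. It moves there with probability
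\begin{equation}
A(\bc|\bc')=\Big[1+\frac{n(\bc)}{n(\bc')}\,e^{H(\bc)-H(\bc')}\Big]^{-1},
\label{eq:A}
\end{equation}
and otherwise stays at $\bc'$. The theorem to be proved consists of the following three statements.
\begin{enumerate}
\item {\em Ergodicity.} Any two graphs in $\Omega$ are connected by a sequence of moves. In fact at most $L$ moves are needed.

\item {\em Convergence.} The process obeys detailed balance with respect to the probability measure $p_\infty(\bc)=Z^{-1}e^{-H(\bc)}$, and converges to it from every initial distribution. In particular, constant $H$ gives the uniform measure.

\item {\em Mobilities.} With $(\bc^\updownarrow)_{ij}=c_{ij}c_{ji}$,
\begin{align}
n_\square(\bc)={}&\tfrac12\Tr(\bc\bc^\dag\bc\bc^\dag)
-\sum_{ij}k_i^{\rm in}c_{ij}k_j^{\rm out}\nonumber\\
&+\Tr(\bc\bc^\dag\bc)+\tfrac12\Tr(\bc^2)\nonumber\\
&+\tfrac12N^2\bra k\ket^2-\sum_j k_j^{\rm in}k_j^{\rm out},
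\label{eq:nsq}\\
n_\triangle(\bc)={}&\tfrac13\Tr\big((\bc-\bc^\updownarrow)^3\big).
\label{eq:ntr}
\end{align}
\end{enumerate}

\subsection{Ergodicity from the comparison of two rows}
\label{sec:ergodic}

\noindent
Take distinct $\bc,\bc'\in\Omega$ and put $\bd=\bc-\bc'$. This matrix has entries in $\{-1,0,1\}$, zero diagonal, and zero row and column sums. We call its nonzero entries mismatches. Flipping an entry of either graph removes a mismatch if there is one at that position, and creates one otherwise. We show that {\em a single move, applied to $\bc$ or to $\bc'$, lowers the number of mismatches by at least two.}

Suppose that no square swap does so. We claim that then, for all $i,j,k$,
\begin{equation}
d_{ij}=1,~d_{kj}=-1\quad\Longrightarrow\quad d_{ki}=1,~d_{ik}=-1.
\label{eq:rule}
\end{equation}
The premise makes $i,j,k$ distinct. If a fourth node $\ell$ had $d_{k\ell}>d_{i\ell}$, then $c_{k\ell}>c_{i\ell}$ or $c'_{k\ell}<c'_{i\ell}$. The block with rows $i,k$ and columns $j,\ell$ would accordingly be
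\[
\begin{pmatrix}1&0\\0&1\end{pmatrix}\text{ in }\bc
\qquad\text{or}\qquad
\begin{pmatrix}0&1\\1&0\end{pmatrix}\text{ in }\bc'.
\]
This block has two mismatches in column $j$ and at least one in column $\ell$, so swapping it would contradict our supposition. Hence $d_{i\ell}\geq d_{k\ell}$ for all $\ell\notin\{i,j,k\}$. Keeping only the terms $\ell=j,k,i$ in the difference of the two row sums, we get
\begin{equation}
0=\sum_\ell(d_{i\ell}-d_{k\ell})\geq 2+d_{ik}-d_{ki}.
\label{eq:key}
\end{equation}
This forces $d_{ki}=1$ and $d_{ik}=-1$, which proves (\ref{eq:rule}).

Transposition takes square swaps to square swaps, so (\ref{eq:rule}) also holds for $\bd^\dag$. After renaming the indices, it reads
\begin{equation}
d_{ij}=1,~d_{ik}=-1\quad\Longrightarrow\quad d_{jk}=1,~d_{kj}=-1.
\label{eq:ruleT}
\end{equation}
Now take any nonzero column $j$ of $\bd$. It sums to zero, so it contains entries $d_{ij}=1$ and $d_{kj}=-1$. Rule (\ref{eq:rule}) gives $d_{ki}=1$ and $d_{ik}=-1$. Rule (\ref{eq:ruleT}) then gives $d_{jk}=1$. Finally (\ref{eq:rule}), applied to $d_{jk}=1$ and $d_{ik}=-1$, gives $d_{ji}=-1$. Thus $\bc$ satisfies (\ref{eq:triangle}), and this triangle swap removes six mismatches.

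There are at most $2L$ mismatches to begin with, so the two graphs can be made equal with at most $L$ moves in total. The moves made on $\bc$, followed by the inverses of those made on $\bc'$ in reverse order, lead from $\bc$ to $\bc'$. This proves statement 1. It also shows that $n(\bc)\geq1$ throughout $\Omega$, so the process is well defined.

\subsection{Detailed balance and convergence}
\label{sec:balance}

\noindent
This step is standard, and we include it for completeness. The transition probability between neighbours is $W(\bc|\bc')=A(\bc|\bc')/n(\bc')$, so by (\ref{eq:A})
\begin{equation}
W(\bc|\bc')\,e^{-H(\bc')}=\frac{1}{n(\bc)e^{H(\bc)}+n(\bc')e^{H(\bc')}}.
\end{equation}
The right-hand side is symmetric in $\bc$ and $\bc'$, and $W$ vanishes between distinct graphs that are not neighbours. This is detailed balance, and summing over $\bc'$ gives $Wp_\infty=p_\infty$.

We finish with Doeblin's argument. Since $0<A<1$, the process can make any available move and can also stand still. By statement 1 all entries of $W^L$ are therefore positive, so $W^L(\bc|\bc')\geq\epsilon p_\infty(\bc)$ for some $\epsilon\in(0,1)$ and all $\bc,\bc'$. Let $p_t$ be the distribution at time $t$. As $v_t=p_t-p_\infty$ sums to zero,
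\[
v_{t+L}(\bc)=\sum_{\bc'}\big[W^L(\bc|\bc')-\epsilon p_\infty(\bc)\big]v_t(\bc').
\]
The bracket is nonnegative, and its sum over $\bc$ is $1-\epsilon$. Hence $\|v_{t+L}\|_1\leq(1-\epsilon)\|v_t\|_1$ for all $t$, which proves statement 2.

\subsection{Calculation of the mobilities by pairs of rows}

\noindent
Let $a_{ik}$ be the number of columns $j\notin\{i,k\}$ with $c_{ij}=1$ and $c_{kj}=0$. From the nodes that link to $i$ we must discard those that also link to $k$, and $k$ itself if it is among them. Therefore
\begin{equation}
a_{ik}=k_i^{\rm in}-(\bc\bc^\dag)_{ik}-c_{ik},
\label{eq:a}
\end{equation}
where both sides vanish for $i=k$. A square swap in rows $i$ and $k$ is a choice of one column counted by $a_{ik}$ and one counted by $a_{ki}$, and these columns are automatically different. With $K_{ik}=k_i^{\rm in}$ we obtain
\begin{equation}
n_\square(\bc)=\sum_{i<k}a_{ik}a_{ki}
=\tfrac12\Tr\big((\bK-\bc\bc^\dag-\bc)^2\big).
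\label{eq:compact}
\end{equation}
The six terms of this square are the six terms of (\ref{eq:nsq}), because
\begin{gather*}
\Tr(\bK^2)=N^2\bra k\ket^2,\qquad
\Tr(\bK\bc)=\sum_j k_j^{\rm in}k_j^{\rm out},\\
\Tr(\bK\bc\bc^\dag)=\sum_{ij}k_i^{\rm in}c_{ij}k_j^{\rm out}.
\end{gather*}
For triangles we count as in \cite{RC}. The matrix $\bc-\bc^\updownarrow$ has entries $c_{ij}(1-c_{ji})$, so the trace of its cube is the number of ordered triples $(i,j,k)$ that obey (\ref{eq:triangle}). Each triangle swap arises from three such triples, which gives (\ref{eq:ntr}). This proves statement 3 and completes the proof of the theorem.

\section{Checks on simple graphs}

\noindent
Two of the examples in \cite{RC} illustrate (\ref{eq:key}) and (\ref{eq:compact}).
\begin{enumerate}
\item {\em A single triangle:}\\[1mm]
For $N=3$ with all degrees equal to one, $\Omega$ consists of the two orientations of a triangle. There is no fourth node, so (\ref{eq:key}) is an equality, and section \ref{sec:ergodic} returns the one available move.

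\item {\em A directed ring:}\\[1mm]
For a ring on $N\geq3$ nodes, (\ref{eq:a}) gives $a_{ik}=1-\delta_{ik}-c_{ik}$. The sum in (\ref{eq:compact}) then counts the pairs of non-adjacent nodes, so $n_\square(\bc)=\frac12N(N-3)$, as found in \cite{RC}.
\end{enumerate}

\section{Consequences for `accept all' swapping and for degree-degree correlations}

\noindent
If every proposed move is accepted, then $W(\bc|\bc')n(\bc')=1$ for all pairs of neighbours. Detailed balance now holds for the measure proportional to $n(\bc)$. The argument of section \ref{sec:balance}, applied to the average of $W$ and the identity, shows that there is no other stationary probability measure. So `accept all' swapping is biased unless the mobility is constant on $\Omega$.

To target degree-degree correlations, \cite{RC} uses the measure
\begin{equation}
p(\bc)\propto\prod_{i\neq j}q_{ij}^{\,c_{ij}}(1-q_{ij})^{1-c_{ij}}
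\end{equation}
on $\Omega$. Here $q_{ij}=\bra k\ket Q(\vec k_i,\vec k_j)/N$, where $Q$ is a given function of the degrees $\vec k_i=(k_i^{\rm in},k_i^{\rm out})$. For $0<q_{ij}<1$ this is the case $H(\bc)=\sum_{i\neq j}c_{ij}\log(q_{ij}^{-1}-1)$ of the theorem, and (\ref{eq:A}) becomes
\begin{equation}
A(\bc|\bc')=\Big[1+\frac{n(\bc)}{n(\bc')}
\prod_{i\neq j}\big(q_{ij}^{-1}-1\big)^{c_{ij}-c'_{ij}}\Big]^{-1}.
\end{equation}
Only the four or six flipped entries contribute to the product, and we recover the square and triangle acceptance probabilities of \cite{RC}.

\section{Conclusion}

\noindent
We have proved from first principles that the process of \cite{RC} converges to any prescribed positive measure, for every network size and every degree sequence, and we have derived its mobility formulae. Ergodicity comes down to the single inequality (\ref{eq:key}), which also explains why the triangle swap is the only extra move needed. A column in which two rows of $\bd$ have opposite signs gives one row an excess of two. If no square swap helps, the excess can be cancelled only in the two columns where these rows meet the diagonal, and only in one way.

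Several parts of the argument have precedents. The closest is Theorem 2.1 of \cite{HT}, whose `strong crossing pattern' is the block that we swap in section \ref{sec:ergodic}. For matrices with given margins, \cite{HT} obtains this pattern from a decomposition into alternating cycles, and treats forbidden entries through cycles as well. Induction on the number of mismatches, and a bound on the number of moves that is linear in $L$, appear in \cite{BM}. Comparing the neighbourhoods of two nodes is the basic step of Havel--Hakimi arguments \cite{KW,EMT}. There the comparison is made within one graph, so degrees must be ordered and ties resolved. We make it in the difference of two graphs, where every row has the same sum and any pair of opposite entries in a column will serve. Finally, (\ref{eq:compact}) is the checkerboard count of Stone and Roberts \cite{SR}, corrected for the forbidden diagonal.

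Cycle decompositions remain useful for finer questions, since they give exact swap distances \cite{EKM} and allow general sets of forbidden links \cite{EKMS}. Neither these refinements nor the auxiliary mobility bounds of \cite{RC} are needed for the correctness of the process. Like \cite{RC}, we make no claim about how quickly it equilibrates.

\end{document}
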